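\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,floatfix]{revtex4-2}
\usepackage{bbm}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\id}{\mathbbm{1}}

\begin{document}

\title{Minimal Relative Entropy of Random States in a Code Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how well a subspace of a finite-dimensional system $AB$ can hide its states from $A$. The figure of merit is the average relative entropy on $A$ between two Haar random orthogonal states of the subspace. For every subspace of dimension $K\geq2$, we prove that it is at least $(\log 2)\log[K(1+c)/(K+1)]$, where $c=e^{S_A-S_B}$ is computed in the maximally mixed state of the subspace. The constant $\log 2$ is optimal. For $1/K\ll c\ll1$, the bound is $\log2$ times the known Wishart value. When both marginals of the maximally mixed state are flat, we solve the problem exactly for every $K$ and every ratio $c=(n+1)/(n+K)$, $n=0,1,\dots$. The minimum is attained by a code of free bosons, and the Wishart value $3/2$ at $c=1$ is replaced by $1$. We also show that the average relative entropies on $A$ and on $B$, when both are finite, have logarithmic mean at least one. Assuming the Ryu-Takayanagi formula, the first bound sets a nonperturbative floor on the average distinguishability of black hole microstates, with no random matrix model of the encoding.
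\end{abstract}

\maketitle

\paragraph*{Introduction.}

Random states are the standard model of hidden quantum information. A subsystem smaller than half of the whole is nearly maximally mixed \cite{Page}, and so reveals almost nothing about which state was prepared. Much of our intuition about thermalization, error correction, and black holes rests on this fact.

What the subsystem does reveal can be measured by the relative entropy,
\begin{align}
 D(\rho\|\sigma):=\Tr[\rho(\log\rho-\log\sigma)].
\end{align}
All logarithms are natural. For two random states of $\cH_A\otimes\cH_B$ with large dimensions and $c=d_A/d_B\leq1$, Kudler-Flam \cite{KF} found that the relative entropy on $A$ is
\begin{align}
 \cD_{\rm W}(c)=1+\frac c2+\Big(\frac1c-1\Big)\log(1-c).
 \label{wishart}
\end{align}
This Wishart value behaves as $c$ for small $c$ and reaches $3/2$ at $c=1$ (see also \cite{PPZ}). He obtained the same function for fixed-area black hole states. The calculation has since been extended to other divergences and to tensor networks \cite{KNR,KR}, and the mean and variance have been computed in finite dimensions \cite{Wei,WeiWei}.

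In these works the encoding of the microstates into $AB$ is itself random. The microstates of a given Hamiltonian span one particular subspace, which may have a great deal of structure. Could a well-chosen subspace hide its states much better than \eqref{wishart} suggests, and which subspace hides them best? We give three answers, all for the average over Haar random orthogonal pairs in a subspace of dimension $K$.
\begin{enumerate}
 \item[$\star$] For an arbitrary subspace, the role of $d_A/d_B$ is played by $c=e^{S_A-S_B}$. In the regime $1/K\ll c\ll1$, structure can lower \eqref{wishart} by a factor of $\log2$ and no further. The bound for all $K$ and $c$ is \eqref{main}.
 \item[$\star$] Among subspaces with flat marginals and $c=(n+1)/(n+K)$, a bosonic code is an exact minimizer. At large $K$ this gives the optimal curve \eqref{curve} for flat subspaces, over the whole range $0<c<1$.
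 \item[$\star$] Hiding from $A$ exposes the states to $B$, as quantified by \eqref{logmean}. In particular, the two average relative entropies sum to at least $2$, with equality exactly when all states of the subspace share their Schmidt bases.
\end{enumerate}

Several earlier results limit hiding without assuming a random encoding. The closest is due to Hayden and Penington \cite{HP}, who showed that bulk reconstruction must have nonperturbatively small errors (see also \cite{HW,Kelly}). Their bounds concern worst-case errors and do not fix a prefactor. That information cannot be hidden from both $A$ and $B$ is the content of the no-hiding and no-masking theorems \cite{BP,MPSS}. These have robust versions in fidelity and trace distance \cite{KSW,LM}, including results for random subspaces \cite{LSZ} and exact optima for qubit outputs \cite{BL}. To our knowledge, the optimal constants and minimizers for relative entropy found below are new.

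\paragraph*{Random Code States.}

A \emph{code} is any subspace $\cC\subset\cH_A\otimes\cH_B$ of dimension $K\geq2$, with $d_A$ and $d_B$ finite. We write its vectors as $d_A\times d_B$ matrices. Let $(X,Y)$ be a Haar random orthonormal pair in $\cC$. The reduced states on $A$ are
\begin{align}
 \rho_A=XX^\dagger,\qquad \sigma_A=YY^\dagger,
\end{align}
and, up to a transpose, $\rho_B=X^\dagger X$ and $\sigma_B=Y^\dagger Y$. The maximally mixed code state has marginals $\omega_A=\E\rho_A$ and $\omega_B=\E\rho_B$. We shrink $\cH_A$ and $\cH_B$ to their supports, so that both are invertible, and set
\begin{align}
 c:=e^{S(\omega_A)-S(\omega_B)}.
\end{align}
The code is \emph{flat} if $\omega_A=\id/d_A$ and $\omega_B=\id/d_B$, in which case $c=d_A/d_B$. The ensemble of Ref.~\cite{KF} is the flat code $\cC=\cH_A\otimes\cH_B$.

We study the averages
\begin{align}
 \cD_A:=\E\,D(\rho_A\|\sigma_A),\qquad
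 \chi_A:=\E\,D(\rho_A\|\omega_A).
\end{align}
Given $X$, the state $Y$ is uniform in the orthogonal complement of $X$, so
\begin{align}
 \E[\sigma_A|X]=\frac{K\omega_A-\rho_A}{K-1},
 \label{conditional}
\end{align}
and likewise on $B$. Since $X$ and $Y$ are exchangeable,
\begin{align}
 \cD_A&=\lim_{\epsilon\downarrow0}\E\Tr[(\rho_A-\sigma_A)\log(\rho_A+\epsilon)]
 \nonumber\\
 &=\frac{K}{K-1}\,\E\Tr[(\rho_A-\omega_A)\log\rho_A].
 \label{onestate}
\end{align}
The last trace is $+\infty$ when $\rho_A$ is singular. For independent states, as used in \cite{KF}, the average is $(1-1/K)\cD_A$.

Planar diagrams need not dominate the replica trick in a general code. We use instead an exact integration by parts, as in Stein's method for Haar measure \cite{Meckes}. For $z\in\mathbb C$, the pair
\begin{align}
 X_z=\frac{X+zY}{\sqrt{1+|z|^2}},\qquad
 Y_z=\frac{Y-\bar zX}{\sqrt{1+|z|^2}}
\end{align}
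has the same law as $(X,Y)$. To first order,
\begin{align}
 Y_zX_z^\dagger&=YX^\dagger+\bar z(\sigma_A-\rho_A),\nonumber\\
 X_zX_z^\dagger&=\rho_A+zYX^\dagger+\bar zXY^\dagger.
\end{align}
Let $H$ be a matrix-valued function that is smooth near the set of density matrices, and extend its derivative $dH$ complex linearly. The average of $\Tr[Y_zX_z^\dagger H(X_zX_z^\dagger)]$ does not depend on $z$. The coefficient of $\bar z$ gives
\begin{align}
 \E\Tr[(\rho_A-\sigma_A)H(\rho_A)]
 =\E\Tr[YX^\dagger dH_{\rho_A}(XY^\dagger)].
 \label{rotation}
\end{align}

This identity has a classical form. Prepare the state $Y$ and measure the observables $\rho_A$ and $\rho_B$. If $P_x$ and $\tilde P_y$ are their spectral projectors, the eigenvalues $(x,y)$ occur with probability $\|P_xY\tilde P_y\|_2^2$. From now on $\E$ includes this measurement, so that, for example, $\E f(x)=\E\Tr[\sigma_Af(\rho_A)]$. Write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$. For $H(\rho)=f(\rho)$, we have $dH_{\rho_A}(Z)=\sum_{x,y}f[x,y]P_yZP_x$. Since $X^\dagger P_yX=y\tilde P_y$, \eqref{rotation} becomes
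\begin{align}
 \E\Tr[(\rho_A-\sigma_A)f(\rho_A)]=\E\,yf[x,y].
 \label{classical}
\end{align}
Adding $\E f(x)$ to both sides, we find for $F(x)=xf(x)$
\begin{align}
 \E\Tr F(\rho_A)=\E\,F[x,y].
 \label{spectral}
\end{align}

The divided difference of the logarithm is the reciprocal of the logarithmic mean,
\begin{align}
 M(x,y):=\frac{x-y}{\log x-\log y}=\int_0^1x^uy^{1-u}du.
\end{align}
The function $M$ is symmetric, increasing, concave, and homogeneous of degree one. It obeys $M(x,y)\leq(x+y)/2$, with equality only for $x=y$. Equations \eqref{onestate} and \eqref{classical} give
\begin{align}
 \cD_A=\lim_{\epsilon\downarrow0}\E\,\frac{y}{M(x+\epsilon,y+\epsilon)}.
 \label{formula}
\end{align}
Exchanging $A$ and $B$ exchanges $x$ and $y$.

\paragraph*{Complementary Subsystems.}

Suppose that $\cD_A$ and $\cD_B$ are both finite. Then $x,y>0$ almost surely, by \eqref{onestate}. Monotone convergence gives $\cD_A=\E[y/M(x,y)]$ and $\cD_B=\E[x/M(x,y)]$. By homogeneity, the two random variables in brackets have logarithmic mean exactly one. Jensen's inequality therefore yields
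\begin{align}
 \boxed{M(\cD_A,\cD_B)\geq1.}
 \label{logmean}
\end{align}
A related trade-off for the Fisher information of complementary systems appears in \cite{Faist}.

It follows that every code obeys
\begin{align}
 \cD_A+\cD_B\geq2.
 \label{sum}
\end{align}
We show in the supplemental material that equality holds if and only if $\cC\subset\operatorname{span}\{|a\rangle|a\rangle\}$ for some orthonormal bases of $\cH_A$ and $\cH_B$. The repetition code thus has $\cD_A=\cD_B=1$ for every $K$, whereas the Wishart ensemble at $c=1$ has $3/2$ on each side.

For $\cD_A\leq\cD_B<\infty$, we can rewrite \eqref{logmean} as
\begin{align}
 \cD_A\geq\cD_B\,e^{-(\cD_B-\cD_A)}.
 \label{exponential}
\end{align}
The supplemental material gives a family of codes with $\cD_B\to\infty$ for which the ratio of the two sides tends to $e^2/3$. In this limit, \eqref{exponential} can be improved by at most a constant factor.

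\paragraph*{The Optimal Flat Code.}

Take $K$ bosonic modes and an integer $n\geq0$. Let $\cH_A$ be the $n$-particle space and $\cH_B$ the $(n+1)$-particle space. The annihilation operators $a_1,\dots,a_K$ are then $d_A\times d_B$ matrices, and we call their span the \emph{bosonic code}. It is familiar as the isometry behind optimal cloning \cite{Werner} and as a sector of the Unruh channel \cite{BHP}. Because $\sum_ia_ia_i^\dagger=n+K$ and $\sum_ia_i^\dagger a_i=n+1$, it is flat, with ratio
\begin{align}
 c_n=\frac{n+1}{n+K}.
\end{align}

Put $\eta=K/(n+K)$ and $h=\eta/d_A=\binom{n+K}{K}^{-1}$. The matrices $\sqrt h\,a_i$ are orthonormal, and by $U(K)$ symmetry we may take $X=\sqrt h\,a_1$ and $Y=\sqrt h\,a_2$. In terms of the occupation numbers $N_i$, we have $\rho_A=h(N_1+1)$ and $\rho_B=hN_1$. Since $Y$ conserves $N_1$, the outcomes are $(x,y)=(h(j+1),hj)$ with $0\leq j\leq n$. Summing $hN_2$ over the $(n+1)$-particle states with $N_1=j$ gives their probabilities,
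\begin{align}
 p_j=\binom{n-j+K-1}{K-1}\Big/\binom{n+K}{K}.
 \label{pj}
\end{align}
By \eqref{formula}, the bosonic code has $\cD_A=\cD_{K,n}$, where
\begin{align}
 \cD_{K,n}:=\sum_{j=1}^np_j\,j\log\Big(1+\frac1j\Big).
 \label{boson}
\end{align}

Now consider any flat code of dimension $K$ with $c\geq c_n$. Its dimensions $d_A$ and $d_B$ are otherwise arbitrary. We keep $\eta=K/(n+K)$ and study, for $s>0$,
\begin{align}
 \Lambda(s):=\frac1{d_A}\E\Tr e^{-sd_A\rho_A}<1.
\end{align}
The matrices $\rho_A$ and $\rho_B$ have the same nonzero eigenvalues, so flatness and \eqref{conditional} give
\begin{align}
 \alpha&:=\E e^{-sd_Ax}=\frac{K\Lambda+\Lambda'}{K-1},\nonumber\\
 \beta&:=\E e^{-sd_Ay}=\frac{K(c\Lambda+1-c)+\Lambda'}{K-1}.
\end{align}
The condition $c\geq c_n$ says that $\beta\leq\alpha+\eta(1-\Lambda)$. We apply \eqref{spectral} to $F(x)=(1-e^{-sd_Ax})/d_A$ and use the concavity and monotonicity of $M$:
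\begin{align}
 1-\Lambda&=s\,\E M(e^{-sd_Ax},e^{-sd_Ay})\leq sM(\alpha,\beta)
 \nonumber\\
 &\leq\frac{s\eta(1-\Lambda)}{\log[1+\eta(1-\Lambda)/\alpha]}.
\end{align}
This rearranges to a linear differential inequality,
\begin{align}
 \eta(1-\Lambda)\leq\frac{e^{\eta s}-1}{K-1}\,(K\Lambda+\Lambda').
 \label{ode}
\end{align}
In the bosonic code, $c=c_n$ and the two arguments of $M$ have the fixed ratio $e^{\eta s}$. Its transform $\Lambda_n$ therefore obeys \eqref{ode} with equality. Subtracting, we see that
\begin{align}
 e^{Ks}(1-e^{-\eta s})^{K-1}\,[\Lambda(s)-\Lambda_n(s)]
\end{align}
is nondecreasing. It vanishes at $s=0$, so $\Lambda\geq\Lambda_n$ for all $s>0$.

To return to entropies, let $\kappa_s(w)=e^{-sw}-e^{-s}+se^{-s}(w-1)\geq0$. Its integrals over $(0,\infty)$ against $ds/s^2$ and $ds/s$ are $w\log w-w+1$ and $w-1-\log w$, as one checks by differentiating twice in $w$. We average over the eigenvalues $w$ of $d_A\rho_A$, which have mean one, and obtain
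\begin{align}
 \chi_A&=\int_0^\infty[\Lambda(s)-e^{-s}]\frac{ds}{s^2},\nonumber\\
 \cD_A&=\frac K{K-1}\int_0^\infty[\Lambda(s)-e^{-s}]\frac{1+s}{s^2}\,ds.
\end{align}
Both increase with $\Lambda$. We have proved that \emph{among flat codes of dimension $K$ with $c\geq c_n$, the bosonic code minimizes both $\cD_A$ and $\chi_A$}. In particular,
\begin{align}
 \boxed{\cD_A\geq\cD_{K,n}.}
 \label{flat}
\end{align}

From \eqref{pj}, the tails of the distribution are
\begin{align}
 \sum_{j\geq m}p_j=\prod_{i=0}^{m-1}\frac{n-i}{n+K-i},\qquad m\leq n+1.
 \label{tails}
\end{align}
They tend to $c^m$ when $K\to\infty$ and $c_n\to c\in(0,1)$. Also, consecutive $c_n$ differ by less than $1/K$. The least limiting value of $\cD_A$ over flat codes with $K\to\infty$ and $d_A/d_B\to c$ is therefore
\begin{align}
 \cD_{\min}(c)=(1-c)\sum_{j=1}^\infty c^j\,j\log\Big(1+\frac1j\Big).
 \label{curve}
\end{align}
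It behaves as $c\log2$ for small $c$. At $c=1/2$ it is about $0.385$, compared with $0.557$ in \eqref{wishart}. For flat codes with $c=1$, we may send $n\to\infty$ in \eqref{flat} to get $\cD_A\geq1$ for every $K$, which the repetition code attains.

\paragraph*{Arbitrary Codes.}

Without flatness, $\cD_A$ depends on the eigenvectors of $\rho_A$ as well as on its spectrum, and the argument above does not close. Let $E_1,\dots,E_K$ be an orthonormal basis of $\cC$. On $\mathbb C^K\otimes\cH_A$, define
\begin{align}
 \Omega=\frac1K\sum_{i,j}|i\rangle\langle j|\otimes E_iE_j^\dagger,\qquad
 T=\id\otimes\omega_A.
 \label{Omega}
\end{align}
Here $\Omega$ is the joint state of $A$ and a reference that is maximally entangled with the code. The quantity that controls the problem is
\begin{align}
 \Gamma:=\Tr\Big[\Omega\Big(\log\frac{K(T+\Omega)}{K+1}-\log T\Big)\Big].
 \label{Gamma}
\end{align}

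We interpolate along $\rho_t=(1-t)\omega_A+t\rho_A$ and set
\begin{align}
 J(t):=\E\Tr[(\rho_A-\omega_A)\log\rho_t],\qquad0<t<1.
\end{align}
The trace is the derivative of the convex function $\Tr\rho_t\log\rho_t$. Together with \eqref{onestate}, this gives
\begin{align}
 \chi_A=\int_0^1J(t)\,dt,\qquad \cD_A\geq\frac K{K-1}J(t).
 \label{fromJ}
\end{align}
Equation \eqref{rotation} turns $J(t)$ into an average Kubo-Mori norm of $YX^\dagger$. In the supplemental material, we bound this norm variationally and prove
\begin{align}
 J(t)\geq\frac K{K+1}\,\Gamma\,\log(1+t).
 \label{key}
\end{align}

It remains to relate $\Gamma$ to $c$. Operator concavity of the logarithm gives, for $0<p<1$ and $\epsilon>0$,
\begin{align}
 \log(T+\Omega+\epsilon)\geq(1-p)\log\frac T{1-p}+p\log\frac{\Omega+\epsilon}p.
\end{align}
The state $\Omega$ is purified by $B$, so $\Tr[\Omega(\log\Omega-\log T)]=\log c$. Taking the trace against $\Omega$, sending $\epsilon\to0$, and choosing $p=c/(1+c)$, we find
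\begin{align}
 \Gamma\geq\log\frac{K(1+c)}{K+1}\geq0.
 \label{Gammac}
\end{align}
The second inequality holds because $\log(Kc)$ is the mutual information of $\Omega$. The first is an equality for flat codes, where $T=\id/d_A$ and the nonzero eigenvalues of $\Omega$ are $1/d_B$. Sending $t\to1$ in \eqref{fromJ} and \eqref{key}, and dropping a factor $K^2/(K^2-1)$, we conclude that \emph{every code obeys}
\begin{align}
 \boxed{\cD_A\geq(\log2)\,\log\frac{K(1+c)}{K+1}.}
 \label{main}
\end{align}
The right side vanishes only when $\Omega$ is a product state, that is, when all code states agree exactly on $A$.

The constant $\log2$ cannot be increased. Take the bosonic code with $n\geq1$ and $n/K\to0$. By \eqref{tails}, $p_1\sim n/K$, while the terms with $j\geq2$ contribute $O(n^2/K^2)$ to \eqref{boson}. Hence $\cD_A\sim(n/K)\log2$. On the other hand,
\begin{align}
 \frac{K(1+c_n)}{K+1}=1+\frac{n(K-1)}{(K+1)(n+K)},
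\end{align}
so the ratio of the two sides of \eqref{main} tends to one. The choice $1\ll n\ll K$ covers the whole regime $1/K\ll c\ll1$. There, the least relative entropy over all codes is asymptotic to $c\log2$.

\paragraph*{Black Hole Microstates.}

Consider a holographic theory, regulated so that the boundary regions $A$ and $B$ have finite-dimensional Hilbert spaces. Let $\cC$ be the span of the energy eigenstates in a band dual to a black hole. The maximally mixed code state is then the microcanonical ensemble. Let $\cA_1$ and $\cA_2$ be the areas of the extremal surfaces that pass the horizon on the side of $A$ and on the side of $B$, and suppose that $0<\cA_2-\cA_1<\cA_{\rm hor}$.

We assume the Bekenstein-Hawking formula for $\log K$ and the Ryu-Takayanagi formula \cite{RT} for the microcanonical ensemble, both at leading order:
\begin{align}
 \log K&=\frac{\cA_{\rm hor}+o(1)}{4G_N},\nonumber\\
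 S(\omega_B)-S(\omega_A)&=\frac{\cA_2-\cA_1+o(1)}{4G_N}.
\end{align}
Then $1/K\ll c\ll1$ as $G_N\to0$, and \eqref{main} gives
\begin{align}
 \cD_A\geq[\log2-o(1)]\,c=e^{-[\cA_2-\cA_1+o(1)]/4G_N}.
\end{align}
In Ref.~\cite{KF}, this exponential arises from subleading replica saddles for fixed-area states. As a lower bound, it already follows from the leading entropies and from the fact that the microstates form a linear subspace. The areas need not be fixed, and no average over theories is taken. When $c$ is defined by the exact entropies, the prefactor $\log2$ holds whatever the microscopic encoding may be.

\paragraph*{Subsystem Thermalization.}

The quantity $\chi_A$ measures how far a random state in the band is from looking thermal on $A$. It is also the Holevo information of the ensemble, whose leading holographic behavior was studied in \cite{BO}. Canonical typicality bounds such deviations from above \cite{PSW}. Integrating \eqref{key} bounds them from below, and for every code we obtain
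\begin{align}
 \frac K{K+1}\,(2\log2-1)\,\Gamma\leq\chi_A\leq\Gamma.
 \label{twosided}
\end{align}
The upper bound uses an operator Jensen argument that is standard in convex splitting and decoupling \cite{ADJ,HAP}. We include it in the supplemental material.

Both constants are optimal. The bosonic code with $n=1$ has $\Gamma\sim1/K$ and
\begin{align}
 \chi_A=\frac{2\log2}{K+1}-\log\Big(1+\frac1K\Big)\sim\frac{2\log2-1}K.
\end{align}
If we replace the bosons by fermions, the code is flat with $c=2/(K-1)$, and $\rho_A=(1-N_1)/(K-1)$. Then $\chi_A=\log[K/(K-1)]=\Gamma$. Fermions play a similar extremal role in the noncommutative Khintchine inequality \cite{HM}. In this example $\rho_A$ is singular, so $\cD_A=\infty$ however small $c$ is. Thus \eqref{main} has no matching upper bound.

\paragraph*{Discussion.}

Three questions remain open. (i) For codes that are not flat, we have found the minimum of $\cD_A$ only asymptotically for small $c$. At $c=1$ and large $K$, it lies between $(\log2)^2$ and $1$. (ii) We have not determined the full set of attainable pairs $(\cD_A,\cD_B)$. Equation \eqref{logmean} is attained at $(1,1)$ and is tight up to a constant factor as $\cD_B\to\infty$, but it may be improvable in between. (iii) Our bounds concern averages over superpositions. They cannot hold for every orthonormal basis of a code, since a basis of Bell states has identical marginals. Extending them to the energy eigenstates of a chaotic Hamiltonian would require dynamical input.

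\onecolumngrid
\section*{Supplemental Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Variational bound for arbitrary codes}

This section and the next prove \eqref{key}. Fix $0<t<1$. With $\Omega$ and $T$ as in \eqref{Omega}, define
\begin{align}
 \Delta=\frac{K\Omega-T}{K+1},\qquad
 Q_r=T+r\Delta=\Big(1-\frac r{K+1}\Big)T+\frac{Kr}{K+1}\,\Omega,\qquad0\leq r\leq1.
 \label{Qr}
\end{align}
Each $Q_r$ is positive definite with trace $K$, and $\Gamma=\Tr[\Omega(\log Q_1-\log T)]$.

We use the quadratic forms of Lesniewski and Ruskai \cite{LR}. For positive definite matrices $P=\sum_a\lambda_a|a\rangle\langle a|$ and $P'=\sum_b\mu_b|b\rangle\langle b|$, and for $0\leq u\leq1$, set
\begin{align}
 q_u(Z;P,P'):=\sum_{a,b}\frac{|\langle a|Z|b\rangle|^2}{(1-u)\lambda_a+u\mu_b}
 =\max_L\Big\{2\operatorname{Re}\Tr L^\dagger Z-(1-u)\Tr L^\dagger PL-u\Tr LP'L^\dagger\Big\}.
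 \label{variational}
\end{align}
The second expression follows by completing the square in each entry $\langle a|L|b\rangle$. It shows that $q_u$ is convex in $u$ and nonincreasing in $P$ and $P'$. We also set
\begin{align}
 \|Z\|^2_{P,P'}:=\int_0^1q_u(Z;P,P')\,du=\sum_{a,b}\frac{|\langle a|Z|b\rangle|^2}{M(\lambda_a,\mu_b)}.
\end{align}
For $P=P'$ this is the Kubo-Mori form $\Tr[Z^\dagger\,d\log_P(Z)]$, and it is unchanged by $Z\to Z^\dagger$. Applying \eqref{rotation} to $H(\rho)=\log[(1-t)\omega_A+t\rho]$ and using \eqref{conditional}, we get
\begin{align}
 \frac K{K-1}\,J(t)=t\,\E\|YX^\dagger\|^2_{\rho_t,\rho_t}.
 \label{Jnorm}
\end{align}

Write $X=\sum_i\psi_iE_i$ and $Y=\sum_i\phi_iE_i$. We need the Haar moments
\begin{align}
 \E\,\psi_i\bar\psi_j=\frac{\delta_{ij}}K,\qquad
 \E\,\psi_i\psi_k\bar\psi_j\bar\psi_l=\frac{\delta_{ij}\delta_{kl}+\delta_{il}\delta_{kj}}{K(K+1)},\qquad
 \E[\phi\phi^\dagger|\psi]=\frac{\id-\psi\psi^\dagger}{K-1}\leq\frac{\id}{K-1}.
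 \label{moments}
\end{align}
Given a fixed block matrix $L=\sum_{i,j}|i\rangle\langle j|\otimes L_{ij}$, we insert in \eqref{variational} the random trial matrix
\begin{align}
 \hat L=\sum_i\phi_iL_i,\qquad L_i=\sum_j\bar\psi_jL_{ij}.
\end{align}
We estimate the three resulting terms in turn.

For the linear term, \eqref{moments} gives $\E[\bar\phi_i\psi_j\phi_k\bar\psi_l]=(K\delta_{ik}\delta_{jl}-\delta_{ij}\delta_{kl})/[K(K^2-1)]$. Since $\sum_kE_kE_k^\dagger=K\omega_A$,
\begin{align}
 \E\Tr[\hat L^\dagger YX^\dagger]=\frac{\Tr[L^\dagger(K\Omega-T)]}{K^2-1}=\frac{\Tr L^\dagger\Delta}{K-1}.
 \label{linear}
\end{align}
The quadratic terms involve two block matrices, indexed by $(j,l)$:
\begin{align}
 K\,\E[\bar\psi_j\psi_l\rho_A]=\frac{K\delta_{jl}\,\omega_A+E_jE_l^\dagger}{K+1},\qquad
 K\,\E[\psi_j\bar\psi_l\rho_A]=\frac{K\delta_{jl}\,\omega_A+E_lE_j^\dagger}{K+1}.
 \label{blocks}
\end{align}
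The first is $Q_1$. The second is at most $2T$, because for any vectors $\xi_1,\dots,\xi_K\in\cH_A$ the Cauchy-Schwarz inequality gives
\begin{align}
 \sum_{j,l}\langle E_l^\dagger\xi_j,E_j^\dagger\xi_l\rangle
 \leq\sum_{j,l}\|E_l^\dagger\xi_j\|^2=K\sum_j\langle\xi_j,\omega_A\xi_j\rangle.
\end{align}
This factor of two is the origin of the constant $\log2$. If $\rho_A$ is replaced by $\rho_t$ in \eqref{blocks}, the first matrix becomes $Q_t$ and the second is at most $(1+t)T$. Averaging first over $\phi$ with the last inequality of \eqref{moments}, and then over $\psi$, we find
\begin{align}
 \E\Tr\hat L^\dagger\rho_t\hat L&\leq\frac1{K-1}\sum_i\E\Tr L_i^\dagger\rho_tL_i\leq\frac{(1+t)\Tr L^\dagger TL}{K(K-1)},
 \label{left}\\
 \E\Tr\hat L\rho_t\hat L^\dagger&\leq\frac1{K-1}\sum_i\E\Tr L_i\rho_tL_i^\dagger=\frac{\Tr LQ_tL^\dagger}{K(K-1)}.
 \label{right}
\end{align}
We substitute \eqref{linear}, \eqref{left}, and \eqref{right} into \eqref{variational}, rescale $L$ by $K$, and maximize over $L$. For each $u$, this gives
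\begin{align}
 \E\,q_u(YX^\dagger;\rho_t,\rho_t)\geq\frac K{K-1}\,q_u\big(\Delta;(1+t)T,Q_t\big).
\end{align}
Integrating over $u$ and using \eqref{Jnorm}, we arrive at a bound with no randomness left in it,
\begin{align}
 J(t)\geq t\,\|\Delta\|^2_{(1+t)T,\,Q_t}.
 \label{deterministic}
\end{align}

\section{Extracting the optimal constant}

We now compare \eqref{deterministic} with $\Gamma$, without assuming that $T$ and $\Omega$ commute. The substitution $u=(1+t)v/(1+tv)$ gives
\begin{align}
 \|\Delta\|^2_{(1+t)T,\,Q_t}=\int_0^1w(v)k(v)\,dv,\qquad
 w(v):=\frac1{1+tv},\qquad k(v):=q_v(\Delta;T,Q_t).
\end{align}
The function $k$ is convex but need not be monotone. We will trade it for a function that can be bounded by a monotone one.

First, let $\ell$ be the orthogonal projection of $w$ onto the affine functions in $L^2[0,1]$. Its mean is $\log(1+t)/t\geq\log2>1/2$. Its slope is $6\int_0^1v(1-v)w'(v)\,dv\in[-1,0]$. Hence $\ell$ is positive and nonincreasing on $[0,1]$. The difference $w-\ell$ is orthogonal to all affine functions, so it changes sign at least twice. Being strictly convex, it is negative on an interval $(v_1,v_2)\subset(0,1)$ and nonnegative elsewhere. The convex function $k$, minus its chord through $v_1$ and $v_2$, is nonpositive on that interval and nonnegative elsewhere. Therefore
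\begin{align}
 \int_0^1w(v)k(v)\,dv\geq\int_0^1\ell(v)k(v)\,dv.
 \label{affine}
\end{align}

Second, the integrals of $k$ against affine functions are relative entropies. Let $\lambda_a$ and $\mu_b$ be the eigenvalues of $T$ and $Q_t$, with eigenvectors $|a\rangle$ and $|b\rangle$. Then $t\langle a|\Delta|b\rangle=(\mu_b-\lambda_a)\langle a|b\rangle$, and
\begin{align}
 \int_0^1\frac{(\mu-\lambda)^2(1-v)}{(1-v)\lambda+v\mu}\,dv=\mu\log\frac\mu\lambda-\mu+\lambda,\qquad
 \int_0^1\frac{(\mu-\lambda)^2\,v}{(1-v)\lambda+v\mu}\,dv=\lambda\log\frac\lambda\mu-\lambda+\mu.
\end{align}
Since $\Tr T=\Tr Q_t$, summing with the weights $|\langle a|b\rangle|^2$ gives the first equality in each of
\begin{align}
 t^2\int_0^1(1-v)k(v)\,dv&=D(Q_t\|T)=t^2\int_0^1(1-v)g(tv)\,dv,\\
 t^2\int_0^1v\,k(v)\,dv&=D(T\|Q_t)=t^2\int_0^1v\,g(tv)\,dv.
 \label{taylor}
\end{align}
Here $g(r)=\|\Delta\|^2_{Q_r,Q_r}$ is the second derivative of $\Tr Q_r\log Q_r$, whose first derivative is $\Tr\Delta\log Q_r$. The second equalities are Taylor's formula for this function about $r=0$ and $r=t$, and they also hold at $t=1$. It follows that
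\begin{align}
 \int_0^1\ell(v)k(v)\,dv=\int_0^1\ell(v)g(tv)\,dv.
 \label{trade}
\end{align}

Third, homogeneity and \eqref{Qr} show that
\begin{align}
 \tilde g(r):=\Big(1-\frac r{K+1}\Big)g(r)=\|\Delta\|^2_{R_r,R_r},\qquad
 R_r=T+\frac{Kr}{K+1-r}\,\Omega.
\end{align}
The operator $R_r$ increases with $r$, so $\tilde g$ is nonincreasing, and $g(tv)\geq\tilde g(tv)\geq\tilde g(v)$. By \eqref{taylor} at $t=1$,
\begin{align}
 \int_0^1\tilde g(r)\,dr=\Tr[\Delta(\log Q_1-\log T)]-\frac{D(T\|Q_1)}{K+1}
 =\Tr\Big[\Big(\Delta+\frac T{K+1}\Big)(\log Q_1-\log T)\Big]=\frac K{K+1}\,\Gamma.
\end{align}
Finally, we combine \eqref{deterministic}, \eqref{affine}, and \eqref{trade}, and apply Chebyshev's integral inequality to the two nonincreasing functions $\ell$ and $\tilde g$:
\begin{align}
 J(t)\geq t\int_0^1\ell(v)\tilde g(v)\,dv
 \geq t\int_0^1\ell(v)\,dv\int_0^1\tilde g(v)\,dv=\frac K{K+1}\,\Gamma\,\log(1+t).
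\end{align}
This proves \eqref{key}. The lower bound in \eqref{twosided} follows from $\int_0^1\log(1+t)\,dt=2\log2-1$.

\section{Upper bound on the Holevo information}

For a continuous matrix-valued function $Z(\psi)$, let $\Phi(Z)$ be the block matrix with entries $K\,\E[\bar\psi_j\psi_lZ]$. The map $\Phi$ is positive and unital. By \eqref{blocks} it sends $\rho_A$ to $Q_1$, and by \eqref{Omega} it obeys $\Tr[\Omega\,\Phi(Z)]=\E\Tr[\rho_AZ]$. The operator Jensen inequality \cite{Choi} states that $\Phi(\log Z)\leq\log\Phi(Z)$ for every positive unital map and every positive invertible $Z$. Hence
\begin{align}
 \E\Tr[\rho_A\log(\rho_A+\epsilon)]\leq\Tr[\Omega\log(Q_1+\epsilon)].
\end{align}
Sending $\epsilon\to0$ and subtracting $\Tr\omega_A\log\omega_A=\Tr\Omega\log T$ gives $\chi_A\leq\Gamma$.

\section{Tightness of the complementarity relation}

Suppose that $\cD_A+\cD_B=2$. The left side equals $\E[(x+y)/M(x,y)]$, so $x=y$ almost surely. Therefore
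\begin{align}
 \E\|XX^\dagger Y-YX^\dagger X\|_2^2=\E(x-y)^2=0.
\end{align}
By continuity, $XX^\dagger Y=YX^\dagger X$ for every orthonormal pair. The relation is trivial for $Y=X$, so it holds for all $X,Y\in\cC$. Polarizing in $X$, we obtain
\begin{align}
 XZ^\dagger Y=YZ^\dagger X\qquad\text{for all }X,Y,Z\in\cC.
 \label{triple}
\end{align}
This relation and its adjoint give $XZ^\dagger YW^\dagger=YZ^\dagger XW^\dagger=YW^\dagger XZ^\dagger$ for all $W\in\cC$. The matrices $XZ^\dagger$ thus form a commuting family closed under adjoints, and they are diagonal in a common orthonormal basis of $\cH_A$. Let $X_a$ be the $a$th row of $X$ in this basis. Diagonality means that $X_a$ is orthogonal to $Z_b$ whenever $a\neq b$. The $a$th row of \eqref{triple} with $Z=X$ reads $\|X_a\|^2Y_a=(Y_aX_a^\dagger)X_a$, so the $a$th rows of all code vectors are parallel. Hence $\cC\subset\operatorname{span}\{|a\rangle|a\rangle\}$ for a suitable orthonormal basis of $\cH_B$.

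Conversely, suppose that all code vectors are diagonal matrices. Because $\omega_A$ is invertible, each diagonal entry is a nonzero linear function of $\psi$, so the logarithm of its modulus is integrable. Then $\cD_A$ and $\cD_B$ are finite, $x=y$, and \eqref{formula} gives $\cD_A=\cD_B=1$.

To test \eqref{exponential} at large $\cD_B$, let $A$ and $B$ be qubits, and let $\cC$ be spanned by
\begin{align}
 \Big(\cos\frac\theta2|0\rangle+\sin\frac\theta2|1\rangle\Big)|0\rangle,\qquad
 \Big(\cos\frac\theta2|0\rangle-\sin\frac\theta2|1\rangle\Big)|1\rangle.
\end{align}
A code state with Bloch vector $\vec m$ has Bloch vector $(m_3\sin\theta,0,\cos\theta)$ on $A$ and $(m_1\cos\theta,m_2\cos\theta,m_3)$ on $B$. Both have length $r=[1-(1-m_3^2)\sin^2\theta]^{1/2}$. The orthogonal code state has Bloch vector $-\vec m$, and $m_3$ is uniform on $[-1,1]$. It follows that
\begin{align}
 \cD_A=\E\Big[\frac{m_3^2\sin^2\theta}r\log\frac{1+r}{1-r}\Big],\qquad
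 \cD_B=\E\Big[r\log\frac{1+r}{1-r}\Big],\qquad
 \frac{1+r}{1-r}=\frac{(1+r)^2}{(1-m_3^2)\sin^2\theta}.
\end{align}
Using $\E\,m_3^2=1/3$ and $\E\log(1-m_3^2)=2\log2-2$, we find as $\theta\to0$
\begin{align}
 \cD_A\sim\frac{\theta^2}3\log\frac1{\theta^2},\qquad
 \cD_B=\log\frac1{\theta^2}+2+o(1).
\end{align}
The ratio of the two sides of \eqref{exponential} therefore tends to $e^2/3$.

\end{document}
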